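# Dynamic Procurement with Residual Trees: A Short Coupling Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The Residual Tree method of Ban, Gallien and Mersereau (2019) plans orders for a new product by optimizing over a tree of binned regression residuals. Their main theorem asserts that optimal values and first-stage solutions converge under a condition on the binning. We give an elementary proof, and correct the statement where it cannot hold.

**Academic/practical relevance:** The published proof rests on epi-convergence theory for convex programs. Ours is self-contained and allows arbitrary bounded order sets, including those with minimum order quantities.

**Methodology:** We drive the true demand and the tree with the same uniform random variables, and measure costs relative to never ordering. The two problems then minimize uniformly close objectives over the same set of policies.

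**Results:** Suppose demand is linear in the covariates, with independent, continuously distributed errors and finite second moments. Suppose also that the covariates are known in advance or are continuous functions of past demand. The binning condition then makes the first-stage optimality gap vanish in probability. Cluster points are optimal if and only if they are feasible, as they are when the order sets are closed. Optimal values converge if and only if the tree's expected cost of never ordering converges to the true one, for which bounded second moments of the tree's demand suffice. The printed theorem omits these two provisos, and we show that it is false without them.

**Managerial implications:** With static and lagged-demand covariates and closed order sets, equal-frequency bins represented by their medians give both conclusions, however slowly the number of bins tends to infinity.

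**Key words:** dynamic procurement, Residual Tree method, asymptotic optimality, quantile coupling

## 1. Introduction

A retailer launching a short-lived product must place orders before seeing any demand for it. It does, however, have the sales and attributes of earlier products. Ban, Gallien and Mersereau (2019), henceforth BGM, turn this record into a procurement plan. They regress demand on covariates, group the residuals into bins, use the bins as branches of a scenario tree, and optimize over the tree. Their Theorem 1 says that the optimal value and first-stage decisions approach those of the true problem as the number of earlier products grows.

The apparent obstacle to a proof is that the two problems have different decision variables. One has policies that respond to continuous demand, and the other has policies on a finite tree that changes with the sample. Two observations remove this obstacle.

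First, generate both demand processes from the same independent uniform variables, and let orders depend on past uniforms. In the true problem, the uniforms carry the same information as the demands. In the tree, they add only independent noise, which cannot lower the optimal cost. Both problems now have *the same feasible set*.

Second, subtract the cost of never ordering. This does not affect which policies are optimal. What remains is bounded and Lipschitz in demand, uniformly over all orders. The two objectives are therefore *uniformly close* whenever the two demand paths are close in probability.

The resulting proof uses no epi-convergence, convexity, dynamic programming or measurable selection, and none of BGM's lemmas.

The theorem cannot be proved verbatim. Its binning condition allows a rare, distant bin to send the optimal value to infinity, and a cluster point can leave an order set that is bounded but not closed. We prove each of the two conclusions under a condition that is both necessary and sufficient. For static and lagged-demand covariates, the binning rule of BGM's experiments meets our conditions on the tree as the number of bins grows.

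Section 2 reviews related work, and Sections 3 and 4 describe the model and the method. Section 5 states the results, Section 6 gives the counterexamples, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature Review

The closest work is BGM, to whom the model, the algorithm and the convergence claim are due. Their proof verifies the hypotheses of Pennanen (2005, 2009), whose theory concerns discretizations of convex multi-stage programs. We share with these papers the representation of demand by uniform innovations. We use it to compare the two problems directly.

A second line of work proves convergence through the Bellman equations, controlling the value functions stage by stage. Examples are Langen (1981), Kara and Yüksel (2020) and, with covariates, Bertsimas and McCord (2019). Our argument needs no value functions beyond the first stage. Kannan, Bayraksan and Luedtke (2022) analyze residual-based approximations with one decision before the uncertainty is revealed, and we compare residuals with true errors as they do. Kannan, Ho-Nguyen and Luedtke (2025) announce related multi-stage guarantees for time series.

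Methodologically, our proof is nearest to the nested-distance bounds of Pflug and Pichler (2012, 2026), which transfer policies along couplings that respect the flow of information. The standard bound assumes convexity in the decisions and involves a first-moment distance. Neither is available under BGM's hypotheses. Our coupling is the stagewise quantile coupling of Rosenblatt (1952), whose role in adapted convergence is developed by Beiglböck, Pammer and Posch (2023). That irrelevant information cannot improve a policy is classical (Blackwell 1964). So is subtracting a reference loss to avoid moment conditions (Huber 1967). Our contribution is to combine these devices into a direct proof and to identify the exact scope of the theorem.

## 3. Model

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $d_{<t}=(d_1,\dots,d_{t-1})$.

### 3.1. Demand Model and Data

Demand for the new product in periods $t=1,\dots,T$ is

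$$D_t=\alpha_t+\beta_t^\top\phi_t(D_{<t})+\varepsilon_t. \tag{1}$$

The errors are independent, with mean zero, finite variance and continuous distribution functions $F_t$. The covariate map $\phi_t$ is known and continuous. In BGM's examples, its entries are static attributes and lagged demands. We assume $\mathbb E D_t^2<\infty$, which is automatic for such covariates. As in BGM's formulation and proof, demand is the only information revealed during the season.

For each $t$, the data $(x_{kt},d_{kt})$, $k=1,\dots,n$, are i.i.d. and satisfy

$$d_{kt}=\alpha_t+\beta_t^\top x_{kt}+\varepsilon_{kt},$$

where $\varepsilon_{kt}\sim F_t$ is independent of $x_{kt}$. We make the usual least-squares assumption that $z_{kt}=(1,x_{kt})$ has a finite, nonsingular second-moment matrix.

### 3.2. Optimization Problem Formulation

In period $t$, before seeing $D_t$, the firm orders $q_{tj}\in Q_{tj}$ from supplier $j=1,\dots,S$ at unit cost $c_{tj}$. Each $Q_{tj}\subset\mathbb R_+$ is nonempty and bounded. Write $Q_t=\prod_jQ_{tj}$, and fix $M\ge1$ such that $\|q\|\le M$ on $\prod_tQ_t$.

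With lead times $\ell_j\ge 0$, the delivery in period $t$ is $R_t(q)=\sum_{j:\,\ell_j<t}q_{t-\ell_j,j}$. Given an initial stock $I_0$ and a demand path $d\in\mathbb R^T$, inventory and lost sales are

$$I_t=(I_{t-1}+R_t(q)-d_t)^+,\qquad l_t=(d_t-I_{t-1}-R_t(q))^+. \tag{2}$$

The total cost is

$$\sum_{t,j}c_{tj}q_{tj}+\sum_{t<T}h_tI_t+\sum_tb_tl_t-vI_T, \tag{3}$$

where $h_t>0$, $b_t\ge b_{t+1}$ and $b_T>v$. Let $f(q,d)$ denote (3) evaluated along (2). The procurement problem is

$$V^*=\inf\big\{\mathbb E f(q,D):\ q_t\text{ is a Borel function of }D_{<t}\text{ with values in }Q_t\big\}. \tag{PP}$$

For $a\in\mathbb R^S$, let $V(a)$ be the same infimum with $q_1$ fixed at $a$. An *optimal first-stage solution* is a point $a\in Q_1$ with $V(a)=V^*$. When all order sets are closed, every such point begins an optimal policy (Appendix C).

The tree problem replaces (2) by the linear constraints

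$$I_t=I_{t-1}+R_t(q)-d_t+l_t,\qquad I_t\ge0,\quad l_t\ge0. \tag{4}$$

Part (a) below is a pathwise form of BGM's Proposition 1, which we prove afresh.

**Proposition 1.**

*(a) For fixed $q$ and $d$, the unique minimizer of (3) subject to (4) is given by (2).*

*(b) There is a constant $L$ such that $|f(q,d)-f(q',d')|\le L(\|q-q'\|+\|d-d'\|)$ for all $q,q',d,d'$.*

## 4. Solution Approach: The Residual Tree Method

We recall BGM's algorithm. Hats and bars mark quantities that depend on the sample, and the index $n$ is usually suppressed. All choices are assumed measurable.

**Step 1. Tree construction.**

(a) *Regression.* For each $t$, compute the least-squares coefficients $(\hat\alpha_t,\hat\beta_t)$ and residuals $\hat\varepsilon_{kt}$. Let $\hat F_t$ be the empirical distribution function of these residuals.

(b) *Binning.* Group the residuals into bins. Bin $i$ has center $\bar\varepsilon_{it}$ and contains a fraction $p_{it}$ of the residuals. Discard empty bins, merge bins with equal centers, and list the centers in increasing order. Let $\bar F_t$ be the distribution function with mass $p_{it}$ at $\bar\varepsilon_{it}$.

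A scenario $\mathbf i=(i_1,\dots,i_T)$ has probability $p_{\mathbf i}=\prod_tp_{i_tt}$ and demands

$$\bar d_t(\mathbf i)=\hat\alpha_t+\hat\beta_t^\top\phi_t(\bar d_{<t}(\mathbf i))+\bar\varepsilon_{i_tt}. \tag{5}$$

**Step 2. Optimization.** Minimize the expected value of (3) over the tree, imposing (4) in each scenario. Orders in period $t$ may depend only on past demands, or equivalently on past bins. By Proposition 1(a), this is the problem

$$\hat V^*=\inf\Big\{\sum_{\mathbf i}p_{\mathbf i}\,f\big(q(\mathbf i),\bar d(\mathbf i)\big):\ q_t(\mathbf i)\in Q_t\text{ depends only on }\mathbf i_{<t}\Big\}. \tag{EPP}$$

Let $\hat V(a)$ be the same infimum with $q_1$ fixed at $a$. If the order sets are closed, (EPP) has an optimal solution by compactness.

## 5. Theory: Asymptotic Optimality

BGM state their binning condition at the point forecast $\hat m_t=\hat\alpha_t+\hat\beta_t^\top\hat x_{0t}$, where $\hat x_{0t}$ is the firm's covariate vector for the new product. We allow $\hat x_{0t}$ to be any fixed vector, or any estimate that converges in probability. Appendix C treats the variant in which the condition is imposed at every node.

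Denote the true and estimated expected costs of never ordering by

$$C=\mathbb E f(0,D),\qquad \hat C=\sum_{\mathbf i}p_{\mathbf i}\,f(0,\bar d(\mathbf i)).$$

These are reference values only, so the zero order need not be feasible.

**Theorem 1.** *In the model of Section 3, assume BGM's binning condition: for every $t$ and every $y\in\mathbb R$,*

$$\bar F_t(y-\hat m_t)-\hat F_t(y-\hat m_t)\xrightarrow{P}0. \tag{6}$$

*Then the following hold, with limits in probability as $n\to\infty$.*

*(a) Let $\hat q_1$ be the first-period orders in any optimal solution of (EPP). Then $V(\hat q_1)\to V^*$, and the distance from $\hat q_1$ to*

$$\mathcal M=\{a\in\operatorname{cl}Q_1:V(a)=V^*\}$$

*tends to zero. Thus a cluster point $a$ is an optimal first-stage solution if and only if $a\in Q_1$, which is automatic when $Q_1$ is closed. Along the corresponding subsequence, the rules giving $\hat I_1$ and $\hat l_1$ in terms of first-period demand converge uniformly to those of (PP) under $a$.*

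*(b) We have $(\hat V^*-V^*)-(\hat C-C)\to0$. Thus $\hat V^*\to V^*$ if and only if $\hat C\to C$. This is the case whenever*

$$\sum_{\mathbf i}p_{\mathbf i}\,\|\bar d(\mathbf i)\|^2\quad\text{is bounded in probability.} \tag{7}$$

*If the hypotheses, including the convergence of $\hat x_{0t}$, hold almost surely, so do the conclusions.*

A cluster point here is the limit in probability of a subsequence. In the almost-sure version, it is an ordinary cluster point of the realized sequence.

Part (a) needs no tail condition, and the moment condition for part (b) is automatic for the usual binning rules.

**Corollary 1.** *Suppose every covariate is static or a lagged demand.*

*(a) Condition (7) holds almost surely if each center is the mean or a median of the residuals in its bin, or lies within a fixed distance of each of them.*

*(b) Suppose the bins are groups of consecutive sorted residuals, represented by their means or medians, and $\max_ip_{it}\to0$ almost surely for each $t$. If the order sets are closed, then almost surely $\hat V^*\to V^*$ and every cluster point of $\hat q_1$ is an optimal first-stage solution.*

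Part (b) covers both the unbinned tree and BGM's equal-percentile rule. It also shows that the number of bins need not grow linearly in $n$.

The proof of Theorem 1, in Appendix B, uses two lemmas. The first puts the two problems on the same feasible set. The second shows that the coupled demand paths converge. A single inequality then gives both parts of the theorem.

## 6. Examples

The examples share one instance. Take $T=1$, $I_0=0$, no covariates, and demand uniform on $[1,3]$. Two suppliers have zero lead time, unit cost $1$ and order sets $[0,3]$. Let $b_1=2$ and $v=0$.

The expected cost is convex in the total order $s$ and equals $s+(3-s)^2/2$ on $[1,3]$. Hence the optimal total is $2$ and $V^*=5/2$. Without binning, the tree's demands are the observed demands.

### 6.1. Condition (6) Alone Does Not Give Convergence of Values

Use consecutive intervals containing one or two residuals each, with their midpoints as centers. Stretch the last interval to the right until its midpoint exceeds its residuals by at least $n^2$. This is allowed, since BGM leave the widths free.

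At any point, only the bin containing that point can contribute to $\bar F_1-\hat F_1$. So $\sup|\bar F_1-\hat F_1|\le2/n$, and (6) holds. But the tree has a demand of at least $n^2$ with probability at least $1/n$, while supply is at most $6$. Therefore

$$\hat V^*\ge 2(n^2-6)/n\to\infty.$$

The corresponding step in the published proof is Lemma EC.3(a), which infers a limit for an unbounded expected cost from convergence of distributions.

### 6.2. A Cluster Point Can Be Infeasible

Replace both order sets by $(0,3]$ and do not bin. Any feasible split of a sample median $s_n$ solves (EPP). In particular, $(1/n,\,s_n-1/n)$ is optimal for $n\ge2$. It converges to the infeasible point $(0,2)$.

### 6.3. Convergence in Probability Cannot Be Upgraded

Independently for each $n$, with probability $1/n$, use a single bin whose center corresponds to demand $3$. Otherwise do not bin. Then (6) holds in probability. By the second Borel–Cantelli lemma, the tree almost surely orders a total of $3$ infinitely often. The realized sequence therefore has a suboptimal cluster point.

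## 7. Conclusion

Once the true problem and the tree share their randomness, they also share their policies, and asymptotic optimality follows from a Lipschitz bound. The argument separates two roles of the binning. Convergence in distribution of the binned residuals is enough to make the first-stage orders asymptotically optimal. Estimating their cost also requires control of the extreme bins.

## Appendix A: Proof of Proposition 1

(a) Use (4) to eliminate $l_t$. The constraints become $I_t\ge(I_{t-1}+R_t(q)-d_t)^+$. Up to terms that do not involve $I_1,\dots,I_T$, the objective becomes

$$\sum_{t<T}(h_t+b_t-b_{t+1})I_t+(b_T-v)I_T.$$

Every coefficient is positive. By induction on $t$, every feasible inventory path is coordinatewise at least the path (2), which is itself feasible. So that path is the unique minimizer, and (4) then gives the lost sales in (2).

(b) The function $f$ is a finite composition of affine maps and positive parts, all of which are Lipschitz. □

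## Appendix B: Proofs of the Results in Section 5

Let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$, and independent of the data. From now on, $\mathbb E$ averages over $U$ with the data held fixed. Write $F^{-1}(u)=\inf\{y:F(y)\ge u\}$, and define recursively

$$
\begin{aligned}
D_t&=\alpha_t+\beta_t^\top\phi_t(D_{<t})+F_t^{-1}(U_t),\\
\bar D_t&=\hat\alpha_t+\hat\beta_t^\top\phi_t(\bar D_{<t})+\bar F_t^{-1}(U_t).
\end{aligned}\tag{8}
$$

Then $D$ has the law of the true demand, and $\bar D$ has the law of the tree's demand. Let $\mathcal A(a)$ be the set of policies with $q_1=a$ in which each later $q_t$ is a Borel function of $U_{<t}$ with values in $Q_t$.

**Lemma 1.** *For every $a\in Q_1$,*

$$V(a)=\inf_{q\in\mathcal A(a)}\mathbb E f(q,D),\qquad \hat V(a)=\inf_{q\in\mathcal A(a)}\mathbb E f(q,\bar D).$$

**Lemma 2.** *Under (6), $\delta_n:=\mathbb E\min\{1,\|\bar D-D\|\}\to0$ in probability. The convergence is almost sure if (6) and the convergence of $\hat x_{0t}$ are.*

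*Proof of Lemma 1.* Since $F_t$ is continuous,

$$U_t=F_t\big(D_t-\alpha_t-\beta_t^\top\phi_t(D_{<t})\big).$$

Together with (8), this shows that $U_{<t}$ and $D_{<t}$ are Borel functions of each other. The first identity follows.

For the second, cut $(0,1)$ into consecutive intervals of lengths $p_{1t},p_{2t},\dots$. Let $N_t$ be the index of the interval containing $U_t$, and let $W_t$ be the relative position of $U_t$ within it:

$$U_t=\sum_{i<N_t}p_{it}+p_{N_tt}W_t.$$

Then $N$ is a random scenario of the tree, $\bar D=\bar d(N)$, and $W$ is independent of $N$.

Every tree policy with first order $a$ belongs to $\mathcal A(a)$, so the infimum is at most $\hat V(a)$. Conversely, take $q\in\mathcal A(a)$ and fix $W=w\in(0,1)^T$. Each $q_t$ becomes a function of $N_{<t}$, so $q$ becomes a tree policy with first order $a$. By independence, its conditional expected cost is at least $\hat V(a)$. Averaging over $w$ gives $\mathbb E f(q,\bar D)\ge\hat V(a)$. □

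*Proof of Lemma 2.* First assume that the hypotheses hold almost surely. Fix a realization on which $\hat x_{0t}$ converges, (6) holds for all rational $y$, and the strong laws used below hold. Write $\Rightarrow$ for weak convergence.

*Step 1: regression.* Put $\theta_t=(\alpha_t,\beta_t)$. By the strong law of large numbers,

$$\hat\theta_t-\theta_t=\Big(\frac1n\sum_kz_{kt}z_{kt}^\top\Big)^{-1}\frac1n\sum_kz_{kt}\varepsilon_{kt}\to0.$$

Hence

$$\frac1n\sum_k|\hat\varepsilon_{kt}-\varepsilon_{kt}|\le\|\hat\theta_t-\theta_t\|\cdot\frac1n\sum_k\|z_{kt}\|\to0.$$

So the averages of any bounded Lipschitz function over the residuals and over the true errors differ by $o(1)$. By the Glivenko–Cantelli theorem for the true errors, $\hat F_t\Rightarrow F_t$.

*Step 2: binning.* The forecast $\hat m_t$ has a finite limit $m_t$. Since $F_t$ is continuous, $\hat F_t(y-\hat m_t)\to F_t(y-m_t)$ for every $y$. By (6), $\bar F_t(y-\hat m_t)$ has the same limit for every rational $y$. Thus $\bar F_t(\cdot-\hat m_t)\Rightarrow F_t(\cdot-m_t)$, and shifting back gives $\bar F_t\Rightarrow F_t$.

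*Step 3: demand paths.* Weak convergence of distribution functions implies convergence of their quantile functions at each continuity point of the limiting quantile function (van der Vaart 1998, Lemma 21.2). So $\bar F_t^{-1}(u)\to F_t^{-1}(u)$ for all but countably many $u$. By (8), continuity of $\phi_t$ and induction on $t$, we get $\bar D\to D$ for almost every $U$. Bounded convergence gives $\delta_n\to0$.

Now suppose the hypotheses hold only in probability. We used countably many of them, so every subsequence has a further subsequence along which they all hold almost surely. Along it, $\delta_n\to0$ almost surely. Hence $\delta_n\to0$ in probability. □

*Proof of Theorem 1.* Let $g(q,d)=f(q,d)-f(0,d)$. By Proposition 1(b), for feasible orders $q$, the function $g(q,\cdot)$ is bounded in absolute value by $LM$ and is $2L$-Lipschitz. Since $M\ge1$,

$$|g(q,\bar D)-g(q,D)|\le2LM\min\{1,\|\bar D-D\|\}.$$

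Take expectations, and then infima over the common set $\mathcal A(a)$. Lemma 1 gives

$$\big|(\hat V(a)-\hat C)-(V(a)-C)\big|\le2LM\delta_n\qquad\text{for all }a\in Q_1. \tag{9}$$

Taking infima over $a\in Q_1$ yields

$$\big|(\hat V^*-\hat C)-(V^*-C)\big|\le2LM\delta_n. \tag{10}$$

(a) Since $\hat V(\hat q_1)=\hat V^*$, inequalities (9) and (10) and Lemma 2 give

$$0\le V(\hat q_1)-V^*\le4LM\delta_n\to0.$$

The function $V$ is $L$-Lipschitz, because first-period orders can be changed while all later orders are left as they are. Its minimum on the compact set $\operatorname{cl}Q_1$ is therefore $V^*$, attained exactly on the closed set $\mathcal M$. By compactness, for each $\eta>0$, the gap $V-V^*$ is bounded away from zero on the points of $\operatorname{cl}Q_1$ at distance at least $\eta$ from $\mathcal M$. So the distance from $\hat q_1$ to $\mathcal M$ tends to zero, and every cluster point lies in $\mathcal M$.

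By Proposition 1(a), $\hat I_1$ and $\hat l_1$ are given at every first-period node by (2). These formulas are Lipschitz in $q_1$, uniformly in demand, which proves the last assertion of (a).

(b) The first two assertions follow from (10) and Lemma 2. For the third, put $\Delta=\|\bar D-D\|$. Since $\Delta\le\min\{1,\Delta\}^{1/2}(1+\Delta)$, the Cauchy–Schwarz inequality gives

$$|\hat C-C|\le L\,\mathbb E\Delta\le L\,\delta_n^{1/2}\big(\mathbb E(1+\Delta)^2\big)^{1/2}.$$

The last factor is bounded in probability, by (7) and $\mathbb E\|D\|^2<\infty$. Hence $\hat C\to C$.

The same inequalities give the almost-sure version. □

*Proof of Corollary 1.* (a) At least half of the residuals in a bin are as large in absolute value as its median. So a squared median is at most twice the bin's mean squared residual. The same bound holds for the mean, by Jensen's inequality. A center within distance $r$ of each residual obeys this bound with $2r^2$ added.

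Summing over bins, and using the optimality of least squares,

$$\sum_ip_{it}\bar\varepsilon_{it}^{\,2}\le\frac2n\sum_k\hat\varepsilon_{kt}^{\,2}+2r^2\le\frac2n\sum_k\varepsilon_{kt}^2+2r^2.$$

The right side is almost surely bounded. Each $\phi_t$ is affine and the estimated coefficients converge, so induction in (8) bounds $\mathbb E\bar D_t^2$ for every $t$.

(b) A group contributes to $\bar F_t(y)-\hat F_t(y)$ only if its smallest residual is at most $y$ and its largest exceeds $y$. At most one group has this property. Thus $\sup|\bar F_t-\hat F_t|\le\max_ip_{it}$, and (6) holds almost surely for any fixed $\hat x_{0t}$. Apply Theorem 1 and part (a). □

## Appendix C: Complements

The proofs above do not depend on this appendix.

**Covariates in (6).** Suppose (6) is imposed at every node, with that node's own covariates. Choose $u$ at which every $F_t^{-1}$ is continuous. In period $t$, use the node reached by $U_1=\dots=U_{t-1}=u$. Steps 2 and 3 of Lemma 2 for the earlier periods show that this node's covariates converge. That is all Step 2 needs in period $t$, so the lemma follows by induction. Likewise, replacing a static covariate by a consistent estimate adds a vanishing term to (8) and leaves Step 3 unchanged.

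**Lasso.** The proof of Theorem 1 uses the regression only through $\hat\theta_t\to\theta_t$. Add the penalty $\lambda_n\|\beta\|$ to the sum of squares, with $0\le\lambda_n=o(n)$ and a fixed set of covariates satisfying Section 3.1. Put $e=\hat\theta_t-\theta_t$. Comparing the penalized objective at $\hat\theta_t$ and at $\theta_t$ gives

$$e^\top\Big(\frac1n\sum_kz_{kt}z_{kt}^\top\Big)e\le\Big(2\Big\|\frac1n\sum_kz_{kt}\varepsilon_{kt}\Big\|+\frac{\lambda_n}{n}\Big)\|e\|.$$

The matrix on the left has a positive definite limit, and the factor multiplying $\|e\|$ tends to zero. So $e\to0$ almost surely, and Theorem 1 also holds for the lasso version, BGM's Theorem EC.1.

**Attainment in (PP).** Suppose all order sets are closed. Set $G_{T+1}(q,u)=g(q,D(u))$ and, for $t=T,\dots,1$,

$$H_t(q_{\le t},u_{<t})=\int_0^1G_{t+1}(q_{\le t},u_{\le t})\,du_t,\qquad G_t=\min_{q_t\in Q_t}H_t.$$

On feasible orders these functions are bounded, Borel in $u$ and Lipschitz in $q$. A function that is Borel in a parameter and continuous on a fixed compact set has a Borel minimizer (Aliprantis and Border 2006, Theorem 18.19). By successive conditioning, every $q\in\mathcal A(a)$ satisfies $\mathbb E g(q,D)\ge H_1(a)$. Equality holds when these minimizers are used from period 2 onward. Hence $V(a)$ is attained, and every optimal first-stage solution begins an optimal policy.
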